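# Extended Fenchel duals without closed domains or vertical niceness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing a sum of closed proper convex functions on an $n$-dimensional space, with no constraint qualification. For two vertically nice functions with closed domains, Lin, Liu and Lourenço obtained an extended dual built from conjugates and tangent spaces. We remove both assumptions and allow any number of summands. Our duals are convex programs indexed by integers $p,q$, which bound how deeply tangent cones are nested. A condition called *$(p,q)$-niceness* is sufficient for strong duality of feasible problems. It is also necessary, once a function is tested against second summands having two slack variables.

Tangent spaces alone suffice for vertically nice functions, whether or not their domains are closed. Our dual then needs only $n-1$ rounds, and this is sharp. One additional tangent cone per summand covers all functions with nice domains. The pair $(1,1)$ covers all functions with facially exposed domains, and $(n-1,n)$ covers all closed proper convex functions. None of these depths can be lowered. In these four cases the constraints also certify infeasibility.

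## 1 Introduction

Throughout, $\mathcal E$ is a Euclidean space of dimension $n\ge1$, and $f_1,\dots,f_m$ are closed proper convex functions on $\mathcal E$ with domains $C_1,\dots,C_m$. We study the problem
$$\nu:=\inf_x\ f_1(x)+\dots+f_m(x).\tag{P}$$
Its Fenchel dual maximizes $-\sum_j f_j^*(y_j)$ subject to $\sum_j y_j=0$. If the sets $\operatorname{ri}C_j$ have no common point, this dual may have a gap or may be unattained.

An *extended dual* repairs this through additional variables and constraints, without computing the minimal faces in advance. We ask what information about the individual conjugates $f_j^*$ such a dual needs.

### 1.1 Previous works

Facial reduction is due to Borwein and Wolkowicz [2]; Waki and Muramatsu [16] gave a version that detects infeasibility. Ramana [11] found an extended dual for semidefinite programs, and Pataki [10] generalized it to nice cones using tangent spaces. Hu [3] recently gave an exact dual for second-order cone programs within the same class of cones.

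For arbitrary closed convex cones, Liu and Pataki [6] obtained an exact dual over the *facial reduction cone*, which encodes an entire reduction sequence. Their characterization of nice cones [6, Section 5] is the closest precedent we know for our necessity results.

For two convex functions, Scott [15] gave an exact dual after restriction to a flat that depends on both domains and is reached in at most $n$ steps. Independently, Lin, Liu and Lourenço [4] gave two extended duals for feasible problems.

- The first [4, Theorem 5.4] needs no further assumptions. It involves closures of infima over the span of all facial reduction sequences of the pair.
- The second [4, Theorem 6.5] uses only conjugates, support functions and tangent spaces of the separate summands. It requires vertically nice functions with closed domains. Its number of rounds must be at least the joint singularity degree, which [4] bounds in terms of the dimension by $n+1$.

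The second theorem is the one we improve. Its closedness assumption excludes $x_2^2/x_1$, and vertical niceness excludes $-\sqrt x$ and entropy.

Several of our tools are borrowed. Lexicographic descriptions of faces go back to Martínez-Legaz [8]. Iterated tangent cones appear in conic expansion [7, 16] and in the study of niceness by Roshchina and Tunçel [14]. The device of adding exposing vectors is taken from [10].

### 1.2 Our contributions

We construct convex programs $(D_{p,q,N})$ with $N$ rounds. Each nonlinear constraint involves just one cone $K_{f_j}$, the closed conic hull of $\operatorname{epi}f_j^*\times\{1\}$. Put $d:=\dim\bigcap_j\operatorname{aff}C_j\le n$, where $\dim\emptyset=-1$.

**(a)** If (P) is feasible and every $f_j$ is $(p,q)$-nice, strong duality holds with $d$ rounds (Theorem 4.1). No domain needs to be closed. The main cases follow; in each, $d+1$ rounds also detect infeasibility.

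| Assumption on each $f_j$ | $(p,q)$ | Tangent objects of $K_{f_j}$ used | Sufficient rounds |
|---|---|---|---|
| vertically nice | $(0,0)$ | tangent spaces | $\min\{d,n-1\}$ |
| nice domain | $(0,1)$ | tangent spaces, one tangent cone | $d$ |
| facially exposed domain | $(1,1)$ | tangent cones and their tangent spaces | $d$ |
| none | $(n-1,n)$ | iterated tangent cones | $d$ |

**(b)** The hypothesis is necessary. If $f$ is not $(p,q)$-nice, a simple second summand with two slack variables destroys strong duality for every $N$ (Theorem 5.1). For $p=q$, no finite list of tangent relations of that depth can certify the optimal value (Theorem 5.2).

**(c)** The pairs $(p,q)$ in the table are optimal, and so is the bound $n-1$ for our dual (Proposition 5.3).

Section 2 collects preliminaries, and Section 3 introduces $(p,q)$-niceness. The duals are built in Section 4 and shown to be sharp in Section 5. Section 6 contains two examples, and Section 7 concludes.

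## 2 Notation and Preliminaries

The lemmas of this section are proved in Appendix A.

Let $\mathcal A$ be the space of affine functions on $\mathcal E$. We identify $\theta-\langle y,\cdot\rangle$ with $(y,\theta)$. For $S\subseteq\mathcal E$, let $Z(S)$ be the subspace of functions in $\mathcal A$ vanishing on $S$. A subspace of $\mathcal A$ either contains the constant $1$ or equals $Z(M)$, where $M\ne\emptyset$ is its zero set. In the latter case its dimension is $n-\dim M$.

Faces are nonempty by convention. We write $f_{|F}=f+\delta_F$, and $\boxdot$ denotes an exact infimal convolution. For a feasible (P), *strong duality* means that the dual has value $\nu$ and attains it when $\nu$ is finite.

**Faces and lexicographic order.** A tuple $\mathbf u=(u_1,\dots,u_k)$ of affine functions is *lex-nonnegative on $S$* if, for each $x\in S$, the first nonzero entry of $\mathbf u(x)$, if any, is positive. Put $S[\mathbf u]:=\{x\in S\mid \mathbf u(x)=0\}$. The sum of two lex-nonnegative tuples of equal length is lex-nonnegative, and
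$$S[\mathbf u+\mathbf u']=S[\mathbf u]\cap S[\mathbf u'].\tag{2.1}$$

A face of a convex set $C$ is *$k$-exposed* if it equals $C[\mathbf u]$ for some $k$-tuple $\mathbf u$ that is lex-nonnegative on $C$. Only $C$ is $0$-exposed, and the $1$-exposed faces are $C$ and its exposed faces. Appending a zero shows that $k$-exposed faces are $(k+1)$-exposed.

If $F\subsetneq F'$ are faces, some $s\in Z(F)\setminus Z(F')$ is nonnegative on $F'$ [12, Theorem 11.6]. Hence every face $F$ ends a chain
$$C=F_0\supsetneq\dots\supsetneq F_k=F,\qquad F_i=F_{i-1}[s_i],\quad s_i\ge0\text{ on }F_{i-1},\tag{2.2}$$
with $k\le\dim C-\dim F$. In particular, $F$ is $(n-\dim F)$-exposed.

**Separation and reduction steps.**

**Lemma 2.1.** *Let $F_j$ be a face of $C_j$ for $j=1,\dots,m$.*

*(i) If $\bigcap_j\operatorname{ri}F_j=\emptyset$, there are $s_j\in\mathcal A$ with $s_j\ge0$ on $F_j$ and $\sum_js_j=0$, such that $s_j\notin Z(F_j)$ for some $j$.*

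*(ii) Suppose that $\bigcap_j\operatorname{ri}F_j\neq\emptyset$, $\bigcap_jF_j=\bigcap_jC_j$ and $\nu$ is finite. Then there are $b^j\in\mathcal A$ with $b^j+f_j\ge0$ on $F_j$ and $\nu+\sum_jb^j=0$.*

A *reduction step* replaces each $F_j$ by $F_j[s_j]$, with $s_j$ as in (i). Every $s_j$ vanishes on $\bigcap_jF_j$, so the intersection is unchanged, while at least one dimension drops.

For a feasible (P), let $\mathcal{SD}$ be the least number of steps leading from $C_1,\dots,C_m$ to faces whose relative interiors meet. For $m=2$ this is the joint singularity degree of [4].

**Tangent cones.** Let $f$ be closed, proper and convex, with domain $C$. Define
$$K_f:=\{(a,\tau)\in\mathcal A\times\mathbb R\mid a(x)+\tau\mu\ge0\ \ \forall(x,\mu)\in\operatorname{epi}f\}.$$
We identify $a\in\mathcal A$ with $(a,0)$. For $a=(y,\theta)$,
$$(a,1)\in K_f\iff f^*(y)\le\theta,\qquad a\in K_f\iff\sigma_C(y)\le\theta.$$
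The cone $K_f$ is dual to $P_f:=\overline{\operatorname{cone}}(\operatorname{epi}f\times\{1\})$, where $(y,\theta,\tau)$ acts on $(x,\mu,t)$ as $\theta t-\langle y,x\rangle+\tau\mu$.

The tangent cone of a closed convex cone $K$ at $z\in K$ is $\operatorname{tanCone}(z,K)=\operatorname{cl}(K+\mathbb Rz)$. We let it be empty for $z\notin K$. Set
$$T_f():=K_f,\qquad T_f(z_1,\dots,z_k):=\operatorname{tanCone}\big(z_k,T_f(z_1,\dots,z_{k-1})\big).$$
For $\mathbf u\in\mathcal A^k$, the corresponding tangent space is
$$L_f(\mathbf u):=\{v\in\mathcal A\mid \pm v\in T_f(\mathbf u)\}.$$
We call $\mathbf u$ *admissible* if $T_f(\mathbf u)\ne\emptyset$. Thus $(\mathbf w,u)$ is admissible exactly when $u\in T_f(\mathbf w)$.

**Lemma 2.2.** *We have $K_f=\overline{\operatorname{cone}}(\operatorname{epi}f^*\times\{1\})$, and the following hold.*

*(i) $z\in T_f(\mathbf z)$ if and only if $(\mathbf z,z)$ is lex-nonnegative on $P_f$. Consequently, for tuples of a fixed length, the admissible tuples and the graphs of $T_f$ and $L_f$ are convex cones.*

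*(ii) If $\mathbf u\in\mathcal A^k$ is lex-nonnegative on $C$ and $G:=C[\mathbf u]\ne\emptyset$, then $T_f(\mathbf u)=K_{f_{|G}}$ and $L_f(\mathbf u)=Z(G)$.*

*(iii) An admissible $\mathbf u\in\mathcal A^k$ is lex-nonnegative on $C$. If also $C[\mathbf u]=\emptyset$, then $1\in L_f(\mathbf u)$.*

Item (i) identifies the graph of $T_f$ with a facial reduction cone of $P_f$, whose convexity was proved in [6, Lemma 1].

## 3 A hierarchy of niceness conditions

In this section $f$ is closed, proper and convex, with domain $C$. Following [4], $C$ is *nice* if $\sigma_F=\sigma_C\boxdot\sigma_{\operatorname{aff}F}$ for every face $F$. By [4, Corollary 4.9], $f$ is *vertically nice* exactly when $C$ is nice and $(f_{|F})^*=f^*\boxdot\sigma_{\operatorname{aff}F}$ for every face $F$ of $C$.

These identities say that inequalities valid on $F$ extend to all of $C$. We only ask for an extension to a face exposed by a short tuple.

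**Definition 3.1.** Let $F$ be a face of $C$. An element $(a,\tau)\in K_{f_{|F}}$ *extends at depth $k$* if there are a $k$-exposed face $G\supseteq F$ and $\tilde a\in a+Z(F)$ with $(\tilde a,\tau)\in K_{f_{|G}}$.

The function $f$ is *$(p,q)$-nice* if the following hold for every face $F$.

- $(A_p)$ Every $s\in\mathcal A$ that is nonnegative on $F$ and has a zero in $F$ extends at depth $p$.
- $(B_q)$ Every $(a,1)\in K_{f_{|F}}$ extends at depth $q$.

It is *strongly $(p,q)$-nice* if, in addition, $(A_p)$ holds without the requirement of a zero.

Condition $(A_p)$ depends only on $C$. Both conditions become weaker as the index grows. The next lemma shows that, under $(A_p)$, exposing tuples need not grow longer during facial reduction.

**Lemma 3.2.** *Let $\mathbf u\in\mathcal A^{p+1}$ be admissible, with $F:=C[\mathbf u]\neq\emptyset$. Let $s\in\mathcal A$ be nonnegative on $F$ and extend at depth $p$. Then there is an admissible tuple*
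$$\mathbf u'\in(0,\dots,0,s)+Z(F)^{p+1}\quad\text{with}\quad C[\mathbf u']=F[s].$$

*Proof.* Take $G=C[\mathbf w]\supseteq F$ and $\tilde s$ from Definition 3.1, where $\mathbf w\in\mathcal A^p$ is lex-nonnegative on $C$. By Lemma 2.2(ii), $(\mathbf w,\tilde s)$ is admissible. By Lemma 2.2(i), so is $\mathbf u':=\mathbf u+(\mathbf w,\tilde s)$.

The entries of $\mathbf u$ and $\mathbf w$ lie in $Z(F)$, and so does $\tilde s-s$. Finally, (2.1) gives $C[\mathbf u']=F\cap G[\tilde s]=F[s]$. ∎

**Proposition 3.3.**

*(i) $f$ is vertically nice if and only if it is strongly $(0,0)$-nice.*

*(ii) Under $(A_p)$, every face of $C$ is $(p+1)$-exposed. If $C$ is nice, then $f$ is strongly $(0,1)$-nice.*

*(iii) If $C$ is facially exposed, then $f$ is strongly $(1,1)$-nice.*

*(iv) $f$ is always strongly $(n-1,n)$-nice.*

*Proof.* (i) The graph of $\sigma_{\operatorname{aff}F}$ is $Z(F)$, and $(f_{|F})^*\le f^*\,\square\,\sigma_{\operatorname{aff}F}$ always holds. Hence $(f_{|F})^*=f^*\boxdot\sigma_{\operatorname{aff}F}$ is equivalent to
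$$\operatorname{epi}(f_{|F})^*\subseteq\operatorname{epi}f^*+Z(F),$$
which is $(B_0)$. The same argument for $\delta_C$ shows that $C$ is nice if and only if the strong form of $(A_0)$ holds.

For the other items, note that every inequality on a $k$-exposed face $F$ extends at depth $k$, by taking $G=F$.

(ii) Start from the zero tuple and apply Lemma 3.2 along the chain (2.2). This proves the first claim. For $p=0$ it gives $(B_1)$, and the second claim follows.

(iii) Every face is $1$-exposed.

(iv) Every face is $n$-exposed, and every face of positive dimension is $(n-1)$-exposed. On a singleton, a nonnegative affine function agrees with a nonnegative constant, so it extends at depth $0$. ∎

An affine function plus the indicator of a closed nice set is vertically nice [4, Corollary 4.11]. It is therefore strongly $(p,q)$-nice for all $p,q$.

**Remark 3.4.** Already $(0,0)$-niceness is strictly weaker than vertical niceness. Let
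$$f(x_1,x_2)=\sup_{t\ge0}\,\big(2\sqrt t-tx_1-t^2x_2\big).$$
Its domain is $\{x_2>0\}\cup F$, whose only proper face is $F=\{x_2=0,\ x_1>0\}$. On $F$ we have $f=1/x_1$.

Condition $(A_0)$ holds because $F$ is relatively open. If $\theta+tx_1+1/x_1\ge0$ on $F$, then $t\ge0$ and $\theta\ge-2\sqrt t$. Hence $\theta+tx_1+t^2x_2+f\ge0$ everywhere, which gives $(B_0)$. However, $x_1\ge0$ does not extend from $F$ at depth $0$.

## 4 Extended duals

Fix integers $p,q,N\ge0$. Round $k\in\{1,\dots,N\}$ has variables $\mathbf w_k^j\in\mathcal A^p$ and $u_k^j\in\mathcal A$ for $j=1,\dots,m$. Write
$$W_0:=\sum_jL_{f_j}(),\qquad W_k:=\sum_jL_{f_j}(\mathbf w^j_k,u^j_k).$$
The space $W_k$ collects equations that have been certified for the feasible set. The constraints of round $k$ are
$$\mathbf w_k^j\in(W_{k-1})^p,\quad u_k^j\in T_{f_j}(\mathbf w_k^j)\quad(j=1,\dots,m),\qquad\sum_ju_k^j\in W_{k-1}.\tag{$R_k$}$$
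With further variables $\gamma\in\mathbb R$, $\mathbf w^j\in\mathcal A^q$ and $a^j\in\mathcal A$, the extended dual is
$$\begin{aligned}\sup\quad&\gamma\\ \text{s.t.}\quad&(R_1),\dots,(R_N),\\&\mathbf w^j\in(W_N)^q,\quad(a^j,1)\in T_{f_j}(\mathbf w^j)\quad(j=1,\dots,m),\\&\gamma+\textstyle\sum_ja^j\in W_N.\end{aligned}\tag{$D_{p,q,N}$}$$

Each membership in $W_k$ is expressed using $m$ auxiliary variables, one per tangent space. By Lemma 2.2(i), this is a convex program. Its number of variables is polynomial in $m,n,p,q,N$, and different summands interact only through linear equations.

For $p=q=0$, the tuples $\mathbf w$ disappear. The constraints involving $T_{f_j}$ become $u_k^j\in\operatorname{epi}\sigma_{C_j}$ and $a^j\in\operatorname{epi}f_j^*$. This is the format of [4, Theorem 6.5], except that tangent spaces are taken to $K_{f_j}$ instead of $\operatorname{epi}\sigma_{C_j}$. Example 6.1 shows that this change matters.

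**Theorem 4.1 (Extended duality).**

*(i) Every feasible solution of $(D_{p,q,N})$ has $\gamma\le\nu$. If $(R_1),\dots,(R_N)$ has a solution with $1\in W_N$, then (P) is infeasible.*

*(ii) Suppose that (P) is feasible and every $f_j$ is $(p,q)$-nice. Then (P) and $(D_{p,q,N})$ satisfy strong duality for every $N\ge\min\{\mathcal{SD},d\}$. If $p=q=0$, they do so for every $N\ge\min\{\mathcal{SD},d,n-1\}$.*

*(iii) Suppose that (P) is infeasible and every $f_j$ is strongly $(p,q)$-nice. Then, for every $N\ge d+1$, the system $(R_1),\dots,(R_N)$ has a solution with $1\in W_N$.*

*Proof.* (i) Let $x\in\bigcap_jC_j$. We claim that
$$W_k\subseteq Z(\{x\})\quad\text{for all }k.\tag{4.1}$$
This holds for $W_0=\sum_jZ(C_j)$. Assume it for $k-1$, and apply Lemma 2.2(i) at the points $(x,f_j(x),1)\in P_{f_j}$.

Since $\mathbf w_k^j(x)=0$, we get $u_k^j(x)\ge0$. These numbers sum to zero, so all of them vanish. Then $\pm v(x)\ge0$ for every $v\in L_{f_j}(\mathbf w_k^j,u_k^j)$. This proves (4.1), and in particular $1\notin W_N$.

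Likewise, $\mathbf w^j(x)=0$ gives $a^j(x)+f_j(x)\ge0$. Therefore $\gamma=-\sum_ja^j(x)\le\sum_jf_j(x)$.

(ii) A round with all variables zero can be inserted at the beginning without changing $W_0$. So it suffices to find a solution with at most the stated number of rounds. By (i), we may assume that $\nu$ is finite.

*Step 1: encoding a reduction sequence.* Take $\ell=\mathcal{SD}$ reduction steps
$$F_j^0=C_j,\qquad F_j^i=F_j^{i-1}[s_j^i],\qquad\bigcap_j\operatorname{ri}F_j^\ell\ne\emptyset.$$
Every $s_j^i$ vanishes on the feasible set, so $(A_p)$ applies to it. Starting with $\mathbf u_j^0=0$, Lemma 3.2 yields admissible tuples such that
$$C_j[\mathbf u_j^i]=F_j^i,\qquad\mathbf u_j^i\in(0,\dots,0,s_j^i)+Z(F_j^{i-1})^{p+1}.$$
Put $V_i:=\sum_jL_{f_j}(\mathbf u_j^i)$. Lemma 2.2(ii) gives $V_i=\sum_jZ(F_j^i)$, and $V_0=W_0$.

The first $p$ entries of each $\mathbf u_j^i$ lie in $V_{i-1}$. Since $\sum_js_j^i=0$, so does the sum of the last entries. Thus $\mathbf u_1^i,\dots,\mathbf u_m^i$ satisfy $(R_k)$ whenever $W_{k-1}=V_{i-1}$, and they then produce $W_k=V_i$.

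*Step 2: discarding rounds.* The spaces $V_0\subseteq\dots\subseteq V_\ell$ have dimensions between $n-d$ and $n$. A round depends on earlier rounds only through $W_{k-1}$. We may therefore keep just the indices $i$ with $V_i\ne V_{i-1}$. This leaves $N_0\le\min\{\ell,d\}$ rounds, with $W_{N_0}=V_\ell$.

*Step 3: attaining $\nu$.* Take $b^j$ from Lemma 2.1(ii) for the faces $F_j^\ell$. By $(B_q)$ and Lemma 2.2(ii), there are
$$\mathbf w^j\in Z(F_j^\ell)^q,\qquad a^j\in b^j+Z(F_j^\ell),\qquad(a^j,1)\in T_{f_j}(\mathbf w^j).$$
Then $\nu+\sum_ja^j\in V_\ell$. So $\gamma=\nu$ is feasible for $(D_{p,q,N_0})$.

*Step 4: saving a round when $p=q=0$.* Only the case $N_0=n$ needs attention. Then $d=n$ and $\dim W_k=k$ for each $k$. In particular, $W_0=\{0\}$ and $W_1=\mathbb Rh$ for some $h\ne0$.

Each $u_1^j$ belongs to $L_{f_j}(u_1^j)$, so it is a multiple of $h$. These multiples sum to zero. They are not all zero, since $W_1\ne W_0$. Hence both signs occur.

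Suppose that $n\ge2$, and write $\sum_ju_2^j=ch$. If $c\ne0$, choose $j$ such that $u_1^j$ is a positive multiple of $-ch$, and replace $u_2^j$ by $u_2^j-ch$. The new function is nonnegative on $C_j$. By construction $C_j[u_2^j]\subseteq C_j[u_1^j]$, so (2.1) shows that it exposes the same face. Thus $W_2$ is unchanged. Now $\sum_ju_2^j=0\in W_0$, and the first round can be deleted.

If $n=1$, write $\gamma+\sum_ja^j=ch$, make the same correction to $a^j$, and again delete the first round.

(iii) If $1\in W_0$, use zero variables throughout. Otherwise $d\ge0$.

Perform reduction steps for as long as all the sets $F_j^i$ are nonempty. This is possible because their intersection is empty. Construct $\mathbf u_j^i$ and $V_i$ as in Step 1, now using the strong form of $(A_p)$. Dimensions drop, so eventually some $F_j^i$ is empty. Then $1\in V_i$ by Lemma 2.2(iii).

Let $\ell$ be the first index with $1\in V_\ell$. The spaces $V_0\subseteq\dots\subseteq V_{\ell-1}$ have dimensions between $n-d$ and $n$. As in Step 2, at most $d$ rounds reach $V_{\ell-1}$, and one more reaches $V_\ell$. ∎

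**Remark 4.2.** Even the case $p=q=0$ does not follow by applying [10] to the cones $P_{f_j}$. The function $f=\exp$ is vertically nice, but $P_f$ is the exponential cone. That cone is not facially exposed [5], hence not nice [9].

## 5 Necessity and sharpness

Let $f$ be closed, proper and convex, with domain $C$. We add two slack variables by setting $\bar f(x,\xi):=f(x)$ on $\mathcal E\times\mathbb R^2$.

A *test function* on $\mathcal E\times\mathbb R^2$ is an affine function plus the indicator of a set affinely isomorphic to $\mathbb R^k$ or to $\mathcal S^2_+\times\mathbb R^k$. Here $\mathcal S^r_+$ is the cone of positive semidefinite matrices of order $r$. These sets are nice, so test functions are vertically nice.

**Theorem 5.1 (Necessity).**

*(i) $f$ is $(p,q)$-nice if and only if, for every test function $g$ with $\inf(\bar f+g)$ feasible, the dual $(D_{p,q,N})$ of that problem satisfies strong duality for some $N$.*

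*(ii) $f$ is strongly $(p,q)$-nice if and only if, in addition, every infeasible problem of this form admits a solution of $(R_1),\dots,(R_N)$ with $1\in W_N$ for some $N$.*

*Proof.* The faces of $C\times\mathbb R^2$ are the sets $F\times\mathbb R^2$, with $F$ a face of $C$. Inequalities valid for $\bar f$ on such a face do not involve $\xi$. So $\bar f$ inherits (strong) $(p,q)$-niceness from $f$, and both "only if" parts follow from Theorem 4.1.

For the converses, let $F$ be a face at which an extension fails, and put $M:=\operatorname{aff}F\times\mathbb R^2$. Superscripts $1$ and $2$ refer to $\bar f$ and $g$. Functions in $Z(M)$ do not involve $\xi$, so Lemma 2.2 gives the following observation.

(∗) If $\mathbf w\in Z(M)^k$ and $(a,\tau)\in T_{\bar f}(\mathbf w)$, then $a$ does not involve $\xi$, and $(a,\tau)\in K_{f_{|G}}$ for a $k$-exposed face $G\supseteq F$ of $C$.

*Case 1: $(a,1)\in K_{f_{|F}}$ does not extend at depth $q$.* Let $g(x,\xi):=a(x)+\delta_M(x,\xi)$. Then $0\le\nu<\infty$, and (4.1) gives $W_N\subseteq Z(M)$.

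Suppose that some dual solution has $\gamma\ge0$. Since $\mathbf w^2$ vanishes on $M$, the affine function $a^2+a$ is nonnegative on $M$. It therefore equals a constant $c\ge0$ there. From $\gamma+a^1+a^2\in Z(M)$ we obtain
$$a=a^1+\gamma+c\quad\text{on }F.$$
By (∗), the right-hand side extends $(a,1)$ at depth $q$, a contradiction. Strong duality thus fails for every $N$.

*Case 2: $s\in\mathcal A$ is nonnegative on $F$ and does not extend at depth $p$.* Nonnegative constants extend, so $s$ is not constant on $\operatorname{aff}F$. Choose $h\in\mathcal A$ with $h+f\ge0$, and set
$$\Omega:=\left\{(x,\xi)\in M\ \middle|\ \begin{pmatrix}-s(x)&\xi_1\\\xi_1&\xi_2\end{pmatrix}\succeq0\right\},\qquad g(x,\xi):=h(x)+\xi_1+\delta_\Omega(x,\xi).$$
Then $g$ is a test function and $\operatorname{aff}\Omega=M$.

We claim that $W_k\subseteq Z(M)$ for every solution of the round constraints. This is clear for $k=0$; assume it for $k-1$. By (∗), $u_k^1$ depends only on $x$ and is nonnegative on a $p$-exposed face containing $F$. Also, $u_k^2\ge0$ on $\Omega$ and $u_k^1=-u_k^2$ on $M$. Hence $u_k^1\le0$ on $\{x\in\operatorname{aff}F\mid s(x)\le0\}$. It follows that
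$$u_k^1=\lambda s-c\quad\text{on }\operatorname{aff}F,\qquad\text{for some }\lambda,c\ge0.$$
If $\lambda>0$, then $(u_k^1+c)/\lambda$ extends $s$ at depth $p$. So $\lambda=0$, and $u_k^1\ge0$ on $F$ forces $c=0$. All entries of both tuples in round $k$ therefore vanish on $M$. Lemma 2.2(ii) now gives $W_k\subseteq Z(M)$, proving the claim.

In particular, $1\notin W_N$. Moreover, the dual is infeasible. Indeed, in a dual solution $a^1$ would not involve $\xi$, by (∗), and neither would $a^2$. We would also have $a^2+g\ge0$ on $\Omega$. But for any fixed $x\in\operatorname{aff}F$ with $s(x)<0$, the variable $\xi_1$ is unbounded below on $\Omega$.

If $s$ has a zero in $F$, the primal is feasible and every feasible point has $\xi_1=0$. Then $0\le\nu<\infty$, and the duality gap is infinite. If $s$ has no zero in $F$, the primal is infeasible and has no certificate of the stated form. Together with Case 1, this proves both converses. ∎

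For $p=q$, the obstruction does not depend on how the dual is arranged. A *relation of depth $p$* for $f$ is a true statement of the form
$$z\in T_f(z_1,\dots,z_p)\qquad\text{or}\qquad\pm z\in T_f(z_1,\dots,z_{p+1}),$$
where $z,z_i\in\mathcal A\times\mathbb R$ are arbitrary. Padding with zeros includes all relations of smaller depth. A solution of $(D_{p,p,N})$ uses only finitely many such relations.

**Theorem 5.2.** *Suppose that $f$ is not $(p,p)$-nice. There is a test function $g$, with $\inf(\bar f+g)$ finite, that has the following property. Every finite list of relations of depth $p$ for $f$ also holds for some closed proper convex function $\varphi$ with $\inf(\bar\varphi+g)<\inf(\bar f+g)$.*

*Proof.* Choose a face $F$ and an element $b=(a,1)$ or $b=(s,0)$ violating $(B_p)$ or $(A_p)$. Take $g$ from the corresponding case above.

View the elements of $\mathcal A\times\mathbb R$ as affine functions of $(x,\mu)$. Those vanishing on $\operatorname{epi}f_{|F}$ form $Z(F)$. Let $X$ be the set of elements of $K_{f_{|F}}$ that extend at depth $p$. By (2.1), $X$ is a convex cone. It contains $Z(F)$ and the nonnegative constants, but it does not contain $b$.

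By Lemma 2.2(i), the list says that finitely many tuples are lex-nonnegative on $P_f$. From each tuple having an entry outside $Z(F)$, select the first such entry. Call the selected entries $c_1,\dots,c_l$.

Each $c_i$ occupies one of the first $p+1$ positions of its tuple. Indeed, if $z_1,\dots,z_{p+1}\in Z(F)$ and $\pm z\in T_f(z_1,\dots,z_{p+1})$, then $z\in Z(F)$. The entries preceding $c_i$ therefore cut out a $p$-exposed face $G\supseteq F$ with $c_i\in K_{f_{|G}}$. Thus $c_i\in X$. Since $c_i\notin Z(F)$, it is positive on $\operatorname{ri}(\operatorname{epi}f_{|F})$.

Consider the nonempty polyhedron in $\operatorname{aff}F\times\mathbb R$ defined by $c_1,\dots,c_l\ge0$. If $b$ were nonnegative on it, Farkas' lemma would give $b\in X$. So $b$ is negative at one of its points. Moving slightly towards $\operatorname{ri}(\operatorname{epi}f_{|F})$, we obtain $(x',\mu')\in\operatorname{aff}F\times\mathbb R$ at which $b<0$ and all $c_i>0$.

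Put $\varphi:=\mu'+\delta_{\{x'\}}$. The cone $P_\varphi$ is generated by $(x',\mu',1)$ and $(0,1,0)$, and the latter belongs to $P_f$. All listed tuples are lex-nonnegative at both generators, so the relations hold for $\varphi$.

If $b=(a,1)$, then $\inf(\bar\varphi+g)=\mu'+a(x')<0$. If $b=(s,0)$, then $s(x')<0$ and $\inf(\bar\varphi+g)=-\infty$. In both cases $0\le\inf(\bar f+g)<\infty$. ∎

**Proposition 5.3 (Sharpness).**

*(i) For every $n\ge1$, some closed proper convex function on $\mathbb R^n$ is $(p,q)$-nice only when $p\ge n-1$ and $q\ge n$.*

*(ii) Some closed proper convex function with a nice domain violates $(B_0)$, and some with a facially exposed domain violates $(A_0)$.*

*(iii) For every $n\ge2$, there is a feasible problem on $\mathbb R^n$ with two vertically nice summands and closed domains for which $(D_{0,0,N})$ satisfies strong duality only when $N\ge n-1$.*

*Proof.* (i) Define successively $\phi_1=x_1$ and $\phi_{k+1}=x_{k+1}+\sqrt{\phi_k}$. Each is concave and continuous on the set where its predecessors are nonnegative. Hence $C:=\{\phi_1\ge0,\dots,\phi_n\ge0\}$ is closed and convex. Let $f=-\sqrt{\phi_n}$ on $C$ and $f=+\infty$ elsewhere.

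Let $F_k:=C\cap\{x_1=\dots=x_k=0\}$. These sets are faces, since $x_{k+1}\ge0$ on $F_k$.

Suppose that $e_1=\dots=e_k=0<e_{k+1}$. By induction on $i>k$, $\phi_i(te)$ is at least a positive multiple of $t$ for small $t>0$. Thus $te\in F_k$ for such $t$. It follows that a linear function nonnegative on $F_k$ vanishes on $F_{k+1}$. By induction, every $k$-exposed face containing $0$ contains $F_k$, for $k\le n$.

If $q\le n-1$, condition $(B_q)$ at the face $\{0\}$ would give a linear function that dominates $\sqrt{x_n}$ on the ray $F_{n-1}$. This is impossible.

If $p\le n-2$, condition $(A_p)$ would extend $x_n$ from $F_{n-1}$ to a linear function nonnegative on $F_{n-2}$. Such a function vanishes on $F_{n-1}$, again a contradiction.

(ii) For the first claim, take $-\sqrt x$ on $[0,\infty)$. For the second, take the indicator of Roshchina's closed convex cone [13], which is facially exposed but not nice. For a closed convex cone, $(A_0)$ is exactly niceness.

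(iii) Let
$$C_1=\{x\mid x_i\ge x_{i+1}^2\text{ for odd }i<n\},\qquad C_2=\{x\mid x_1=0,\ x_i\ge x_{i+1}^2\text{ for even }i<n\},$$
and put $f_1=\delta_{C_1}$ and $f_2=x_n+\delta_{C_2}$. Each $C_j$ is a product of points, lines and parabolic regions. The proper faces of these factors are singletons, so the factors and their products are nice. The only feasible point is $0$, and $\nu=0$.

Affine functions that vanish at $0$ and are nonnegative on $C_1$, respectively $C_2$, have the form
$$\sum_{i<n,\ i\text{ odd}}c_ix_i,\qquad\text{respectively}\qquad cx_1+\sum_{i<n,\ i\text{ even}}c_ix_i,\qquad c_i\ge0.\tag{5.1}$$
The functions $u_k^1,u_k^2$ have this form, by the proof of (4.1).

We claim that $W_k\subseteq\operatorname{span}\{x_1,\dots,x_{k+1}\}$ for $k\le n-2$. First, $W_0=\mathbb Rx_1$. If the claim holds for $k-1$, then $(R_k)$ forces $c_i=0$ for $i>k$. The exposed faces are obtained by replacing each parabolic factor with $c_i>0$ by its vertex. This fixes only $x_i$ and $x_{i+1}$, so the claim holds for $k$.

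In a dual solution with $\gamma=0$, the functions $a^1$ and $a^2+x_n$ are nonnegative on $C_1$ and $C_2$, respectively. Their values at $0$ sum to zero, so both have the form (5.1). Hence $x_n$ has coefficient $-1$ in $a^1+a^2\in W_N$. This requires $N\ge n-1$. ∎

## 6 Two Examples

**Example 6.1 (A domain that is not closed).** On $\mathbb R^4$, let $f_1=x_2^2/x_1$ for $x_1>0$. Let $f_1=0$ for $x_1=x_2=0$, and $f_1=+\infty$ elsewhere. Put
$$f_2=x_3+\delta_{C_2},\qquad C_2=\left\{x\ \middle|\ x_1=0,\ \begin{pmatrix}x_2&x_3\\x_3&x_4\end{pmatrix}\succeq0\right\}.$$
The only proper face of $C_1$ is a flat on which $f_1$ takes its minimum value $0$. Inequalities on that face therefore extend as constants. So both functions are vertically nice, and $\nu=0$.

The dual in [4, Theorem 6.5] maximizes $-f_1^*(-\lambda-y)-\xi-f_2^*(\lambda-z)-\eta$. Here $(y,\xi)$ and $(z,\eta)$ range over certain tangent spaces of $\operatorname{epi}\sigma_{C_1}$ and $\operatorname{epi}\sigma_{C_2}$. Its constraints do not change when $C_1$ is replaced by its closure $\{x_1\ge0\}$.

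For that pair of closed sets, both minimal faces have affine hull $\{x_1=0\}$. By [4, Theorem 6.5(i)], the tangent spaces lie in $Z(\{x_1=0\})$, so $y$ and $z$ are multiples of the first unit vector. Finiteness of $f_1^*(-\lambda-y)$ then forces $\lambda_3=\lambda_4=0$, and this gives $f_2^*(\lambda-z)=+\infty$. Thus the closedness assumption of [4] is needed for that dual: its value is $-\infty$ for any number of rounds.

In $(D_{0,0,2})$ we have $W_0=\mathbb Rx_1$. Choosing $(u_1^1,u_1^2)=(x_1,0)$ gives $W_1=\operatorname{span}\{x_1,x_2\}$. Then $(u_2^1,u_2^2)=(0,x_2)$ gives $W_2=\operatorname{span}\{x_1,x_2,x_3\}$. Finally, $a^1=0$ and $a^2=-x_3$ attain $\gamma=0$.

**Example 6.2 (Matrix entropy).** Let $f(X)=\operatorname{tr}(X\log X-X)$ on $\mathcal S^r_+$, so that $f^*(S)=\operatorname{tr}e^S$. Minimize $f$ plus a linear function over an affine set that meets $\mathcal S^r_+$ only in singular matrices, and assume feasibility.

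The minimum is attained, by coercivity. A solution of $(D_{0,0,N})$ with $\gamma=\nu$ would give a subgradient of $f$ at a minimizer. But $f$ has no subgradient at a singular matrix, so tangent spaces alone are not enough.

The domain is nice, so $(D_{0,1,N})$ satisfies strong duality for $N\ge d$. Its constraints can be written explicitly. The exposing functions attached to $f$ are nonnegative on $\mathcal S^r_+$ and vanish at a feasible point. They are therefore linear forms $\langle U,\cdot\rangle$ with $U\succeq0$.

Let the columns of $Q$ be an orthonormal basis of $\ker U$. By Lemma 2.2(ii) and [10, Proposition 1],
$$L_f(U)=\{V\mid Q^\top VQ=0\}=\left\{R+R^\top\ \middle|\ \begin{pmatrix}U&R\\R^\top&\beta I\end{pmatrix}\succeq0\text{ for some }\beta\right\}.$$
Also, $(\theta-\langle S,\cdot\rangle,1)\in T_f(U)$ if and only if $\operatorname{tr}e^{Q^\top SQ}\le\theta$. We claim that this holds if and only if there are $V\in L_f(U)$ and $Y\succeq0$ with
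$$Y+U\succ0,\qquad S+V\preceq\log(Y+U),\qquad\operatorname{tr}Y\le\theta.\tag{6.1}$$

For necessity, take $Y=Qe^{Q^\top SQ}Q^\top$ and $V=\log(Y+U)-S$. For sufficiency, the operator Jensen inequality [1, Section V.2] gives
$$Q^\top SQ\preceq Q^\top\log(Y+U)\,Q\preceq\log(Q^\top YQ).$$
Hence $\operatorname{tr}e^{Q^\top SQ}\le\operatorname{tr}(Q^\top YQ)\le\theta$.

The exact dual thus consists of linear constraints, linear matrix inequalities and one system (6.1).

## 7 Concluding Remarks

The closedness assumption in [4, Theorem 6.5] disappears when tangent spaces are taken to $K_f$. Vertical niceness can then be replaced by $(p,q)$-niceness, which is the exact requirement in the sense of Theorem 5.1.

Our results are structural, and we make no claim of efficient solvability. Tangent cones involve closures and may be hard to describe. At depth $(n-1,n)$ the dual is no more explicit than that of [6], although Section 5 shows that this depth is sometimes unavoidable. It would be useful to find more functions whose tangent cones admit finite descriptions such as (6.1).

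## A Proofs of Section 2

*Proof of Lemma 2.1.* (i) The diagonal of $\mathcal E^m$ misses $\operatorname{ri}(F_1\times\dots\times F_m)$. By [12, Theorem 11.2], there are $y_j$ with $\sum_jy_j=0$ such that $\sum_j\langle y_j,x_j\rangle>0$ on this relative interior.

The numbers $\alpha_j:=\inf_{F_j}\langle y_j,\cdot\rangle$ are then finite, and $\sum_j\alpha_j\ge0$. Choose $\beta_j\le\alpha_j$ with $\sum_j\beta_j=0$, and put $s_j:=\langle y_j,\cdot\rangle-\beta_j$. The strict inequality shows that $s_j\notin Z(F_j)$ for some $j$.

(ii) Put $h_j:=f_j+\delta_{F_j}$. By [12, Theorem 16.4], there are $y_j$ with $\sum_jy_j=0$ and
$$\sum_jh_j^*(y_j)=\Big(\sum_jh_j\Big)^*(0)=-\nu.$$
Take $b^j:=h_j^*(y_j)-\langle y_j,\cdot\rangle$. ∎

*Proof of Lemma 2.2.* We first note that a closed convex cone in $\{t\ge0\}$ with a nonempty slice at $t=1$ is the closed conic hull of that slice. Indeed, if $e$ lies in the slice, each point $w$ of the cone is the limit of $w+\varepsilon e$ as $\varepsilon\downarrow0$. Applied to $K_f$ and the coordinate $\tau$, this gives the stated formula for $K_f$.

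(i) If $P$ is a closed convex cone and $z\in P^*$, then
$$\operatorname{tanCone}(z,P^*)=\operatorname{cl}(P^*+\mathbb Rz)=(P\cap z^\perp)^*.$$
By induction, $T_f(\mathbf z)\neq\emptyset$ if and only if $\mathbf z$ is lex-nonnegative on $P_f$. In that case
$$T_f(\mathbf z)=(P_f[\mathbf z])^*.\tag{A.1}$$
This proves the equivalence. The convexity statements follow because lex-nonnegative tuples form a convex cone.

(ii) Since $f$ is closed, the slice of $P_f$ at $t=1$ is $\operatorname{epi}f\times\{1\}$. Let $\mathbf u'$ be an initial segment of $\mathbf u$, and put $G':=C[\mathbf u']\supseteq G$. The slice of $P_f[\mathbf u']$ is $\operatorname{epi}f_{|G'}\times\{1\}$, which is nonempty. Hence $P_f[\mathbf u']=P_{f_{|G'}}$.

The next entry of $\mathbf u$ is nonnegative on $G'$, and therefore on this cone. So $\mathbf u$ is lex-nonnegative on $P_f$. Now (A.1) gives $T_f(\mathbf u)=K_{f_{|G}}$, and $L_f(\mathbf u)=Z(G)$ follows.

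(iii) For the first claim, evaluate $\mathbf u$ at $(x,f(x),1)\in P_f$ for $x\in C$. If $C[\mathbf u]=\emptyset$, then $P_f[\mathbf u]\subseteq\{t=0\}$. The constant function $1$ acts as $t$, so (A.1) gives $\pm1\in T_f(\mathbf u)$. ∎
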